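\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\hx}{\hat{\mathbf x}}
\newcommand{\hr}{\hat{\mathbf r}}
\newcommand{\w}{\mathbf w}
\newcommand{\eps}{\varepsilon}
\newcommand{\BLD}{B^{\mathrm{LD}}}
\newcommand{\BSOS}{B^{\mathrm{SOS}}}

\title{Sharp Limits of Lagrangian Relaxations for Min Max Generalization\\ with Overestimated Lipschitz Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fonteneau, Ernst, Boigelot and Louveaux bound the return of a deterministic Lipschitz system from below by a Lagrangian relaxation, whose error is at most proportional to the sample dispersion $\alpha$. We determine how much is gained over $T$ stages when the multipliers may be sums of squares of degree $2D$. Assume that both Lipschitz constants are strictly overestimated, that the constant $L$ used for the dynamics exceeds $1$, and that the true trajectory stays away from the boundary of the state space. Fix $D$ and the dimension. For \emph{every} such system and \emph{every} sample with $\alpha L^T$ small enough, the error lies between constant multiples of $\delta L^TT^{-D/2}$ and $\alpha L^TT^{-D/2}$. Here $\delta\le\alpha$ is the distance from the initial state to the states sampled for the first action. In contrast, the unrelaxed bound has error $O(\alpha T)$ whenever the true system is contracting. Under the same assumptions, in fixed dimension and with $\delta$ comparable to $\alpha$, a degree linear in $T$ is necessary and sufficient to recover that rate.
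\end{abstract}

\section{Introduction}

In batch mode reinforcement learning, a controller has to be designed from a fixed collection of observed transitions. Suppose that the system is deterministic, and that upper bounds $L$ and $L_\rho$ on the Lipschitz constants of its dynamics and rewards are known. Each sequence of actions then has a worst return over all systems that agree with this information. Min max generalization \cite{FMWE11} selects the sequence whose worst return is largest.

Fonteneau, Ernst, Boigelot and Louveaux \cite{FEBL12} proved that the worst return is NP-hard to compute, even for two stages. They gave a Lagrangian relaxation and showed that it dominates a trust-region relaxation, which in turn dominates the earlier CGRL bound \cite{FMWE10}. They later extended both schemes to $T$ stages \cite{FEBL13}. All three bounds lie within $C\alpha$ of the true return $J$, where $\alpha$ is the sample dispersion. The constant $C$ is inherited from CGRL and has order $L^T$ when $L>1$. This leaves open whether the Lagrangian relaxation is much better than its guarantee on well-behaved systems, and whether the usual ways of strengthening it would be.

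We answer both questions when $L>1$, the Lipschitz constants are strictly overestimated, and the trajectory stays away from the boundary. Call \emph{level $D$} the Lagrangian relaxation whose multipliers are sums of squares of degree at most $2D$, and write $B_D$ for its value. Level $0$ is the ordinary Lagrangian relaxation. For fixed level and dimension, and $\alpha L^T$ small enough, we prove that
\begin{equation}\label{eq:intro}
c\,L_\rho\,\delta\,\frac{L^T}{T^{D/2}}\ \le\ J-B_D\ \le\ C\,L_\rho\,\alpha\,\frac{L^T}{T^{D/2}} .
\end{equation}
Here $\delta$ is the distance from the initial state to the states sampled for the first action. For example, $\delta=\alpha$ for a regular grid on a cube with the initial state at the centre of a cell. Each level then gains a factor of order exactly $\sqrt T$.

The lower bound in \eqref{eq:intro} needs no specially built instance. It holds for every system satisfying the assumptions, including one with constant dynamics. The loss is due to the relaxation, because the error of the unrelaxed bound propagates at the \emph{true} Lipschitz rate.

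The results are presented in the following order.
\begin{itemize}
\item Section \ref{sec:related} discusses earlier work. Section \ref{sec:problem} states the problem, the assumptions and the relaxations.
\item Section \ref{sec:exact} records that the unrelaxed bound has error $O(\alpha T)$ on contracting systems.
\item Section \ref{sec:lower} proves the lower bound in \eqref{eq:intro} (Theorem \ref{thm:lower}). If products of constraints are also dualized, the gain at a fixed level is still polynomial in $T$ (Theorem \ref{thm:products}).
\item Section \ref{sec:upper} proves the upper bound in \eqref{eq:intro} (Theorem \ref{thm:upper}). In fixed dimension, a level linear in $T$ brings the growth rate arbitrarily close to the true Lipschitz constant (Theorem \ref{thm:linear}).
\item Section \ref{sec:example} gives, for each fixed level, a system on which the relaxation picks the worse of two actions at almost every stage of a long horizon, with arbitrarily dense samples.
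\item Section \ref{sec:conclusion} lists what remains open.
\end{itemize}

\section{Related Work}\label{sec:related}

The closest results are the upper bounds $C\alpha$ of \cite{FMWE10,FEBL12,FEBL13}. Special cases of the two-stage problem have been studied separately. Xia, Yang and Wang \cite{XYW} analyze the relaxation of the farthest point problem in an intersection of balls. Wang and Xia \cite{WX} do so for maximin dispersion in a ball, and their Example 3.1 exhibits a gap of the kind that we propagate along a trajectory. These papers involve neither a horizon nor higher levels. Exponential lower bounds for batch reinforcement learning such as \cite{Zanette} concern the information in the data, whereas ours concern a family of algorithms.

Sum-of-squares multipliers come from \cite{Lasserre,Parrilo}, and their reading as generalized Lagrangian duals from \cite{KKW}. Degree lower bounds are known for particular or random instances; see \cite{Grigoriev,Schoenebeck} for Boolean problems and \cite{Stengle,BS} for continuous ones. We know of no earlier estimate of how the gap of these relaxations depends on the horizon in min max generalization.

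We borrow several tools. Reweighting a moment functional by a square is standard \cite{BKS}, and our duality argument is that of \cite{JH}. The distributions in our lower bounds are finite analogues of the log-normal law in Stieltjes' work on the moment problem \cite{Stieltjes}. Section \ref{sec:exact} is a routine discretization argument in the spirit of \cite{CT}, included for comparison.

\section{Problem Formalization}\label{sec:problem}

\subsection{Min Max Generalization}

The state space $\X\subset\R^d$ is bounded, the action space $\mathcal U$ is finite, and $|\cdot|$ is the Euclidean norm. Fix a horizon $T\ge2$, an initial state $x_0$ and actions $u_0,\dots,u_{T-1}$. The true states, rewards and return are
\[
x_{t+1}=f(x_t,u_t)\in\X,\qquad r_t=\rho(x_t,u_t),\qquad J=\sum_{t=0}^{T-1}r_t .
\]
The functions $f$ and $\rho$ are unknown. For each action $u$ we observe a finite nonempty set of transitions $(x^{(u),k},r^{(u),k},y^{(u),k})$, with $r^{(u),k}=\rho(x^{(u),k},u)$ and $y^{(u),k}=f(x^{(u),k},u)$. We are also given constants $L$ (written $L_f$ in \cite{FEBL12}) and $L_\rho>0$.

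The variables of the min max program are $\w=(\hx_1,\dots,\hx_{T-1},\hr_0,\dots,\hr_{T-1})$. They range over $\Omega=\X^{T-1}\times\R^T$, and $\hx_0$ stands for the constant $x_0$.

\begin{definition}[Exact Bound \cite{FMWE11,FEBL12}]
$B^*$ is the infimum of $\sum_t\hr_t$ over the points of $\Omega$ that satisfy
\begin{align}
L_\rho^2\,|\hx_t-x^{(u_t),k}|^2-(\hr_t-r^{(u_t),k})^2&\ge0 &&(t\le T-1,\ \text{all }k),\label{c1}\\
L_\rho^2\,|\hx_t-\hx_{t'}|^2-(\hr_t-\hr_{t'})^2&\ge0 &&(t'<t\le T-1,\ u_{t'}=u_t),\label{c2}\\
L^2|\hx_t-x^{(u_t),k}|^2-|\hx_{t+1}-y^{(u_t),k}|^2&\ge0 &&(t\le T-2,\ \text{all }k),\label{c3}\\
L^2|\hx_t-\hx_{t'}|^2-|\hx_{t+1}-\hx_{t'+1}|^2&\ge0 &&(t'<t\le T-2,\ u_{t'}=u_t).\label{c4}
\end{align}
The left-hand sides are denoted by $g_1,g_2,\dots$
\end{definition}

\begin{definition}[Dispersion and Distance to the Data]
The dispersion is
\[
\alpha=\max_{u\in\mathcal U}\ \sup_{x\in\X}\ \min_k|x-x^{(u),k}| .
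\]
For a stage $s$, let $\delta_s$ be the distance from $x_s$ to the set formed by the points $x^{(u_s),k}$ and the states $x_t$ with $t<s$ and $u_t=u_s$. We write $\delta=\delta_0$, so that $\delta\le\alpha$.
\end{definition}

The following assumptions are in force in every statement below.
\begin{itemize}
\item[(A1)] $L>1$.
\item[(A2)] For some $\theta\in(0,1)$ and all $u$, the map $f(\cdot,u)$ is $\theta L$-Lipschitz and $\rho(\cdot,u)$ is $\theta L_\rho$-Lipschitz.
\item[(A3)] For some $H>0$, the closed balls of radius $H$ around $x_0,\dots,x_{T-1}$ lie in $\X$.
\end{itemize}
None of the bounds uses $\theta$. Note that $\theta L<1$ is allowed; the true system is then contracting. We set
\[
\nu=\frac2{1-\theta},\qquad \eps_0=\frac{1-1/L}{\nu},\qquad \Gamma_t(\gamma)=\sum_{i=0}^{t-1}\gamma^i .
\]
A power with exponent $-D/2$ is read as $1$ when $D=0$.

\subsection{Relaxation Schemes with Polynomial Multipliers}

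Let $\Sigma_D$ be the cone of sums of squares of polynomials of degree at most $D$ in $\w$, and let $\mathcal M_D=\Sigma_{D+1}+\sum_i g_i\Sigma_D$.

\begin{definition}[Bounds of Level $D$]
\[
\BLD_D=\sup_{\sigma_i\in\Sigma_D}\ \inf_{\w\in\Omega}\Big(\sum_t\hr_t-\sum_i\sigma_ig_i\Big),\qquad
\BSOS_D=\sup\Big\{b\in\R:\ \sum_t\hr_t-b\in\mathcal M_D\Big\}.
\]
\end{definition}

Clearly $\BSOS_D\le\BLD_D\le B^*\le J$. The bound $\BLD_0$ is the Lagrangian dual with all constraints dualized, the scheme that \cite{FEBL12} applies to the second stage. The bound $\BSOS_D$ is the value of a semidefinite program, of polynomial size for fixed $D$.

We prove lower bounds on the error for the stronger scheme $\BLD_D$, in which the inner minimization is exact and uses full knowledge of $\X$. We prove upper bounds for the weaker scheme $\BSOS_D$. Each estimate thus applies to both.

\section{The Error of the Exact Bound}\label{sec:exact}

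Let $\bar\alpha\ge\alpha$. Call $(k_0,\dots,k_{T-1})$ \emph{admissible} if $|x^{(u_0),k_0}-x_0|\le\bar\alpha$ and
\[
|x^{(u_{t+1}),k_{t+1}}-y^{(u_t),k_t}|\le(L+1)\bar\alpha\qquad(t\le T-2).
\]
Let $B^{\mathrm{SP}}$ be the minimum of $\sum_tr^{(u_t),k_t}-TL_\rho\bar\alpha$ over admissible sequences. Given $\bar\alpha$, this is a shortest path computation.

\begin{proposition}\label{prop:exact}
We have $B^{\mathrm{SP}}\le B^*$ and $J-B^{\mathrm{SP}}\le(L+2)L_\rho\,\bar\alpha\,T\,\Gamma_T(\theta L)$. In particular, if $\theta L<1$, then
\[
J-B^*\le\frac{L+2}{1-\theta L}\,L_\rho\,\alpha\,T .
\]
\end{proposition}

\begin{proof}
Given a feasible $\w$, let $x^{(u_t),k_t}$ be a sampled state nearest to $\hx_t$. This sequence is admissible by \eqref{c3}, and $\hr_t\ge r^{(u_t),k_t}-L_\rho\bar\alpha$ by \eqref{c1}. Hence $B^{\mathrm{SP}}\le B^*$. For any admissible sequence, (A2) and induction give $|x^{(u_t),k_t}-x_t|\le(L+1)\bar\alpha\,\Gamma_{t+1}(\theta L)$. The Lipschitz continuity of $\rho$ gives the second claim.
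\end{proof}

\section{Lower Bounds on the Error of the Relaxation Schemes}\label{sec:lower}

Constant multipliers only enforce the constraints in expectation. A centred random displacement of the state increases its mean squared distance to all sampled states at once, however dense they are. The displacement may therefore be multiplied by $L$ at the next stage. A multiplier $p^2$ counters this by reweighting the displacement towards one point. We construct a displacement that remains almost centred under all such reweightings.

\subsection{A Distribution that Stays Centred}

Put $\tau=\min\{1,2\sqrt{D/d}\}$, and note that $\tau^2\le5D/(d+D)$. Let $\eps>0$, or $\eps=0$ if $D=0$. Define $q=1$ if $\tau\le\eps$, and $q=1+2\tau/\eps$ otherwise. In the second case, $3<q<3\tau/\eps$.

\begin{lemma}\label{lem:centred}
There is a finitely supported random vector $z\in\R^d$ with $|z|\le1$ such that every polynomial $p$ of degree at most $D$ satisfies
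\[
\big|\E[p(z)^2z]\big|^2\le\eps^2\,\E[p(z)^2]\;\E[p(z)^2|z|^2],\qquad
\E[p(z)^2|z|^2]\ge\tfrac14q^{-2D}\,\E[p(z)^2].
\]
\end{lemma}

\begin{proof}
Let $\omega$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $\mathcal P\subset L^2(\omega)$ consist of the polynomials of degree at most $D$. Fix a unit vector $n$. Let $\Lambda$ be the symmetric operator on $\mathcal P$ with quadratic form $\E[\psi^2\langle n,\omega\rangle]$.

We claim that $\|\Lambda\|\le\tau$. The bound $1$ holds because $|\omega|=1$. For each $i$, write $\psi=\psi_i+\sqrt d\,\omega_i\,\partial_i\psi$, where $\psi_i$ and $\partial_i\psi$ do not depend on $\omega_i$. The Walsh expansion gives $\sum_i\E(\partial_i\psi)^2\le D\,\E\psi^2$. By the Cauchy--Schwarz inequality,
\[
\big|\E[\psi^2\langle n,\omega\rangle]\big|=\frac2{\sqrt d}\Big|\E\Big[\psi\sum_in_i\partial_i\psi\Big]\Big|\le2\sqrt{D/d}\ \E\psi^2 .
\]
This proves the claim. If $\tau\le\eps$, we can take $z=\omega$.

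Suppose now that $\tau>\eps$. Let $\phi_0,\dots,\phi_{D+1}$ be the standard basis of $\R^{D+2}$, and define
\[
U\phi_j=\tfrac34q^{j-D}\phi_{j+1}\quad(0\le j\le D),\qquad U\phi_{D+1}=0,\qquad Z=U+U^\top .
\]
The row sums of $Z$ are at most $\frac34(1+1/q)\le1$, so $\|Z\|\le1$. For $v\in\mathcal V=\operatorname{span}(\phi_0,\dots,\phi_D)$, we have $|U^\top v|\le|Uv|/q$ and $|Uv|\ge\frac34q^{-D}|v|$. Hence $|Zv|\ge(1-1/q)|Uv|$, and
\begin{equation}\label{eq:shift}
|U^\top v|\le\frac{|Zv|}{q-1},\qquad |Zv|\ge\tfrac12q^{-D}|v| .
\end{equation}
These are inequalities between quadratic forms, so they also hold on $\mathcal V\otimes\mathcal P$ for $U^\top\otimes I$ and $Z\otimes I$.

By the spectral theorem, there is a finitely supported random variable $\xi\in[-1,1]$ with $\E\xi^j=\langle\phi_0,Z^j\phi_0\rangle$ for all $j$. Take it independent of $\omega$, and set $z=\xi\omega$. Expand $p(\xi\omega)=\sum_{j\le D}\xi^jp_j(\omega)$, and put $v=\sum_jZ^j\phi_0\otimes p_j\in\mathcal V\otimes\mathcal P$. Then $\E p^2=|v|^2$ and $\E[p^2|z|^2]=|(Z\otimes I)v|^2$, so \eqref{eq:shift} gives the second assertion. The first follows from
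\[
\E[p^2\langle n,z\rangle]=\langle v,(Z\otimes\Lambda)v\rangle=2\langle v,(U^\top\otimes\Lambda)v\rangle\le\frac{2\tau}{q-1}\,|v|\,|(Z\otimes I)v|,
\]
since $2\tau/(q-1)=\eps$ and $n$ is arbitrary.
\end{proof}

\subsection{Perturbing the True Trajectory}\label{sec:perturb}

Let $\eps\le\eps_0$ and $\lambda=L\sqrt{1-\nu\eps^2}$. Since $\nu\eps^2\le\frac12(1-1/L)$, we have
\begin{equation}\label{eq:lambda}
\lambda\ge\sqrt L>1,\qquad \lambda\ge Le^{-\nu\eps^2}.
\end{equation}
Fix a stage $s\le T-2$, and define the nondecreasing sequence
\[
h_t=0\quad(t\le s),\qquad h_{s+1}=\min\{H,(1-\theta)L\delta_s\},\qquad h_{t+1}=\min\{H,\lambda h_t\}\quad(t>s).
\]

\begin{lemma}\label{lem:perturb}
$\displaystyle J-\BLD_D\ge\frac{L_\rho\,q^{-D}}{2\sqrt\nu}\sum_{t=0}^{T-1}h_t$.
\end{lemma}

\begin{proof}
Take $z$ from Lemma \ref{lem:centred}, put $\beta=L_\rho q^{-D}/(2\sqrt\nu)$, and set
\[
\hx_t=x_t+h_tz,\qquad \hr_t=r_t-\beta h_t .
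\]
This random point lies in $\Omega$ by (A3), and it is affine in $z$. It suffices to prove $\E[p^2g_i]\ge0$ for all $i$ and all $p$ of degree at most $D$. Indeed, for any multipliers, the infimum of the Lagrangian is at most its expectation, which is then at most $J-\beta\sum_th_t$.

We may assume $\E p^2=1$. Write $\E_p=\E[p^2\,\cdot\,]$ and $S=(\E_p|z|^2)^{1/2}$. Then $|\E_pz|\le\eps S$ and $S\ge q^{-D}/2$.

\emph{Constraints \eqref{c3} and \eqref{c4} with $t=s$.} These have the form
\begin{equation}\label{eq:initial}
L^2|a|^2-|b+h_{s+1}z|^2,\qquad |b|\le\theta L|a|,\quad |a|\ge\delta_s .
\end{equation}
They are nonnegative for every $|z|\le1$.

\emph{The other constraints \eqref{c3} and \eqref{c4}.} These have the form
\begin{equation}\label{eq:regular}
L^2|a+\kappa z|^2-|b+\kappa'z|^2,\qquad |b|\le\theta L|a|,\quad 0\le\kappa'\le\lambda\kappa .
\end{equation}
For \eqref{c3}, take $\kappa=h_t$ and $\kappa'=h_{t+1}$. For \eqref{c4}, take $\kappa=h_t-h_{t'}$ and $\kappa'=h_{t+1}-h_{t'+1}$. If $t'>s$, then $\kappa'\le\lambda\kappa$ because $h\mapsto\min\{H,\lambda h\}$ is $\lambda$-Lipschitz. If $t'\le s$, then $\kappa'\le h_{t+1}\le\lambda h_t=\lambda\kappa$. Under $\E_p$, the expression \eqref{eq:regular} has expectation at least
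\[
L^2\Big((1-\theta^2)|a|^2-2(1+\theta)\eps|a|\kappa S+\nu\eps^2\kappa^2S^2\Big).
\]
This is nonnegative because $(1+\theta)^2\le\nu(1-\theta^2)$.

\emph{Constraints \eqref{c1} and \eqref{c2}.} These have the form $L_\rho^2|a+\kappa z|^2-(b-\beta\kappa)^2$, with $|b|\le\theta L_\rho|a|$ and $\kappa\ge0$. Using $\beta\le L_\rho S/\sqrt\nu$, we get
\[
\E_p|a+\kappa z|^2\ge(1-\eps)(|a|^2+\kappa^2S^2),\qquad
(b-\beta\kappa)^2\le L_\rho^2\Big(\theta^2+\frac1\nu\Big)(|a|^2+\kappa^2S^2).
\]
Finally, $\theta^2+1/\nu+\eps\le\theta+2/\nu=1$.
\end{proof}

Two choices of $\eps$ give the main lower bound.

\begin{theorem}\label{thm:lower}
Every system and sample satisfying {\rm(A1)--(A3)} have the following properties.
\begin{itemize}
\item[\rm(i)] Let $\beta_D=L_\rho(\eps_0/3)^D/(2\sqrt\nu)$. For every $D\ge0$ and $s\le T-2$,
\[
J-\BLD_D\ge\beta_D\sum_{i=1}^{T-1-s}\min\{H,\ (1-\theta)\delta_sL^{i/2}\}.
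\]
If $D\le\eps_0^2d/4$, then $\beta_D$ may be replaced by $\beta_0$.
\item[\rm(ii)] If $D\le T$ and $\delta L^{T-1}\le H$, then
\[
J-\BLD_D\ge\nu^{-3/2}L_\rho\,\delta\,L^{T-1}\Big(1+\frac{123}{\eps_0^2}\cdot\frac T{d+D}\Big)^{-D/2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
For (i), take $\eps=\eps_0$. Then $\lambda\ge\sqrt L$ and $q\le3/\eps_0$, and $q=1$ if $D\le\eps_0^2d/4$.

For (ii), take $s=0$ and $\eps=\min\{\tau,\eps_0\sqrt{D/T}\}$, and put $Y=T/(d+D)$. The cap $H$ has no effect on the sequence $h_t$. Keeping only $h_{T-1}$ in Lemma \ref{lem:perturb} and using \eqref{eq:lambda}, we obtain
\[
J-\BLD_D\ge\nu^{-3/2}L_\rho\,\delta\,L^{T-1}q^{-D}e^{-\nu\eps^2T},\qquad
\nu\eps^2T\le\frac D2\min\{1,10\nu Y\}.
\]
If $\eps=\tau$, then $q=1$ and $e^{\min\{1,10\nu Y\}}\le1+20\nu Y\le1+123Y/\eps_0^2$. Otherwise $eq^2\le9e\tau^2/\eps^2\le45eY/\eps_0^2\le123Y/\eps_0^2$.
\end{proof}

Part (i) shows that no fixed level converges uniformly in the horizon.

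\begin{corollary}\label{cor:floor}
Suppose that {\rm(A3)} holds along an infinite sequence of actions. For every $D$ and every finite sample with $\delta>0$,
\[
\liminf_{T\to\infty}\frac{J-\BLD_D}T\ge\beta_DH .
\]
\end{corollary}

The right-hand side does not depend on the sample. On a contracting system, the same quantity for $B^*$ is $O(\alpha)$ by Proposition \ref{prop:exact}.

\subsection{Products of Constraints}

Another common strengthening dualizes products of constraints. Let $\mathcal T_D$ be the convex cone generated by the polynomials $p^2g_{i_1}\cdots g_{i_l}$ with $\deg p+l\le D+1$. Define
\[
B^{\Pi}_D=\sup_{P\in\mathcal T_D}\ \inf_{\w\in\Omega}\Big(\sum_t\hr_t-P\Big),
\]
so that $\BLD_D\le B^\Pi_D\le B^*$.

\begin{theorem}\label{thm:products}
Under {\rm(A1)--(A3)}, if $\delta L^{T-1}\le H$, then for every $D\ge0$,
\[
J-B^\Pi_D\ge\frac{1-\theta}7\,L_\rho\,\delta\,L^{T-1}\Big(\frac{6(D+1)\sqrt T}{\eps_0}\Big)^{-4(D+1)} .
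\]
\end{theorem}

The proof is in Appendix \ref{app:products}. For $D=o(T/\log T)$, the right-hand side is $L_\rho\delta L^{(1-o(1))T}$.

\section{Matching Upper Bounds}\label{sec:upper}

\subsection{Moment Functionals}

\begin{definition}[Functional of Level $j$]
A functional of level $j$ is a linear form $E$ on the polynomials of degree at most $2j+2$ that is nonnegative on $\mathcal M_j$ and satisfies $E1=1$. For a vector $v$ of affine functions of $\w$, put $\|v\|_E=(E|v|^2)^{1/2}$. With $e_t=\hx_t-x_t$, let
\[
R_t(j)=\sup\{\|e_t\|_E:\ E\text{ has level }j\}.
\]
\end{definition}

The map $\|\cdot\|_E$ is a seminorm, and $|Ev|\le\|v\|_E$. A functional of level $j+1$ restricts to one of level $j$, so $R_t(j)$ is nonincreasing in $j$.

\begin{lemma}\label{lem:dual}
{\rm(i)} $\BSOS_D$ is the infimum of $E\sum_t\hr_t$ over the functionals of level $D$.

{\rm(ii)} If $E$ has level $i+j$ and $\sigma\in\Sigma_i$, then $E[\sigma\,\cdot\,]$ is a nonnegative multiple of a functional of level $j$. Hence $E[\sigma P]\ge0$ for every quadratic $P$ on which all functionals of level $j$ are nonnegative.
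\end{lemma}

\begin{proof}
Use \eqref{c1}, \eqref{c3} and the identity $2|x|^2+2|y|^2-|x-y|^2=|x+y|^2$ successively for $t=0,1,\dots$ This gives a constant $C>0$ with $C-|\w|^2\in\mathcal M_0$. By induction on the degree, $C^{\deg m}-m^2\in\mathcal M_j$ for every monomial $m$ of degree at most $j+1$. Every monomial of degree at most $2j+2$ is a product $mm'$ of two such monomials. Adding $(m\pm m')^2$ shows that $C'\pm mm'\in\mathcal M_j$ for some $C'$. Thus $1$ is an interior point of $\mathcal M_j$.

Consequently, a nonzero linear form that is nonnegative on $\mathcal M_j$ is positive at $1$. Since $\sigma\mathcal M_j\subset\mathcal M_{i+j}$, this proves (ii). For $b>\BSOS_D$, separating $\sum_t\hr_t-b$ from $\mathcal M_D$ gives a functional of level $D$ with $E\sum_t\hr_t\le b$. The reverse inequality in (i) is immediate.
\end{proof}

\begin{lemma}\label{lem:step}
Let $E$ be a functional of any level, $t\le T-2$ and $|a|\le H$. The vector $b=f(x_t+a,u_t)-x_{t+1}$ satisfies
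\begin{equation}\label{eq:step}
|b|\le\theta L|a|,\qquad \|e_{t+1}-b\|_E\le L\big(\|e_t-a\|_E+2\alpha\big).
\end{equation}
Moreover, with $A=2\alpha L/(L-1)$,
\begin{equation}\label{eq:error}
R_t(0)\le AL^t\quad(t\le T-1),\qquad J-\BSOS_D\le L_\rho\sum_{t=0}^{T-1}\big(R_t(D)+2\alpha\big).
\end{equation}
\end{lemma}

\begin{proof}
Choose $x^{(u_t),k}$ within $\alpha$ of $x_t+a\in\X$. By \eqref{c3}, $\|\hx_{t+1}-y^{(u_t),k}\|_E\le L(\|e_t-a\|_E+\alpha)$. Also $|y^{(u_t),k}-f(x_t+a,u_t)|\le L\alpha$. This proves \eqref{eq:step}. Taking $a=0$ and starting from $e_0=0$ gives $R_t(0)\le AL^t$. The same argument applied to \eqref{c1} gives $|E\hr_t-r_t|\le L_\rho(\|e_t\|_E+2\alpha)$, and Lemma \ref{lem:dual}(i) completes the proof.
\end{proof}

\subsection{The Gain from One Level}

The next lemma says that one extra level, spent on a block of $m$ stages, gains a factor of order $\sqrt{m/d}$. Put $K=24/(1-\theta)^2$.

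\begin{lemma}\label{lem:block}
Assume $AL^{T-1}\le H$. Let $m\ge1$, $s+m\le T-1$ and $R\ge\max\{R_s(j),3mA\}$. Then
\[
R_{s+m}(j+1)\le R\,L^m\sqrt{Kd/m}.
\]
\end{lemma}

\begin{proof}
Put $\eta_i=2\alpha/(RL^i)$ for $i\ge0$, so that $\eta=\sum_i\eta_i=A/R\le1/(3m)$. For $0\le i\le m$, define
\[
z_i=\frac{e_{s+i}}{RL^i},\qquad V_i=|z_i|^2+3\sum_{l\ge i}\eta_l\ \in\Sigma_1 .
\]
Set $z_i=0$ and $V_i=0$ for $i>m$, and let $W_i=\sum_{l\ge1}\theta^{l-1}(V_i-V_{i+l})$.

\emph{Step 1: a nonzero mean forces a decrease of $V_i$.} Let $F$ have level $j$, and put $\mu_i=|Fz_i|$. We claim that
\begin{equation}\label{eq:decrease}
F[V_i-V_{i+1}]\ge(\mu_i-\theta\mu_{i+1})_+^2\qquad(i\ge0).
\end{equation}
This is clear for $i\ge m$, so let $i<m$. By \eqref{eq:step} with $a=0$, we have $\|z_i\|_F\le1+\eta$. Now let $a$ have the direction of $Fz_i$ and length $(\mu_i-\theta\mu_{i+1})_+$. Then $\|z_i-a\|_F\le\|z_i\|_F$ and $RL^i|a|\le\|e_{s+i}\|_F\le H$. After rescaling, \eqref{eq:step} gives a vector $b$ with $|b|\le\theta|a|$ and $\|z_{i+1}-b\|_F\le\|z_i-a\|_F+\eta_i$. Squaring and using $\eta\le1/3$, we get
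\[
\|z_{i+1}\|_F^2-2\theta|a|\mu_{i+1}\le\|z_i\|_F^2-2|a|\mu_i+|a|^2+3\eta_i ,
\]
which is \eqref{eq:decrease}.

Iterating \eqref{eq:decrease} gives $\mu_i\le\sum_{l\ge0}\theta^l(F[V_{i+l}-V_{i+l+1}])^{1/2}$. By the Cauchy--Schwarz inequality,
\[
\mu_i^2\le\frac1{1-\theta}\sum_{l\ge0}\theta^lF[V_{i+l}-V_{i+l+1}]=FW_i .
\]
Also $FV_i\le FV_0\le1+3\eta\le2$. So every functional of level $j$ is nonnegative on the quadratics
\begin{equation}\label{eq:valid}
V_i-V_{i+l},\qquad 2-V_i,\qquad W_i-2\langle a,z_i\rangle+|a|^2\quad(a\in\R^d).
\end{equation}

\emph{Step 2: one more level turns variance into a mean.} Let $E$ have level $j+1$, and put $v_i=EV_i$. This sequence is nonincreasing, and $v_0\le2$. By Lemma \ref{lem:dual}(ii), $E$ is nonnegative on the product of any polynomial in \eqref{eq:valid} with any element of $\Sigma_1$.

Let $\zeta>0$, and let $n$ run over the $2d$ signed coordinate vectors. Take $a=\sqrt{\zeta/d}\,n$ in the last polynomial of \eqref{eq:valid}, multiply by $\frac12(\sqrt{\zeta/d}+\langle n,z_i\rangle)^2$, and sum over $n$. The result is $(\zeta+|z_i|^2)(W_i+\zeta/d)-4\zeta|z_i|^2/d$. Therefore
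\begin{equation}\label{eq:gain}
E\big[(\zeta+|z_i|^2)W_i\big]\ge\frac\zeta d\big(3E|z_i|^2-\zeta\big).
\end{equation}

\emph{Step 3: the left-hand sides of \eqref{eq:gain} telescope.} Put $\Psi_i=\zeta V_i+V_i^2$. Since $V_i+V_{i+l}-|z_i|^2\in\Sigma_1$,
\[
0\le E\big[(\zeta+|z_i|^2)(V_i-V_{i+l})\big]\le E[\Psi_i-\Psi_{i+l}] .
\]
Since $E[V_i(2-V_i)]\ge0$, we also have $E\Psi_i\le(\zeta+2)v_i$. For any $i_0\ge0$, the sum over $i\ge i_0$ of the right-hand sides above is thus at most $l(\zeta+2)v_{i_0}$. Summing over $l$ with weights $\theta^{l-1}$ gives
\begin{equation}\label{eq:budget}
\sum_{i\ge i_0}E\big[(\zeta+|z_i|^2)W_i\big]\le\frac{(\zeta+2)\,v_{i_0}}{(1-\theta)^2},
\end{equation}
and every term on the left is nonnegative.

\emph{Step 4: counting the stages.} It suffices to show $v_m\le Kd/m$, so assume $v_m>3/m$. Partition $\{0,\dots,m\}$ into the sets $I_k=\{i:2^kv_m\le v_i<2^{k+1}v_m\}$, $k\ge0$. For a nonempty $I_k$, let $i_0=\min I_k$ and $\zeta=v_{i_0}/2\le1$. Every $i\in I_k$ satisfies
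\[
3E|z_i|^2\ge3v_i-3/m\ge2v_i\ge v_{i_0}.
\]
By \eqref{eq:gain}, each such $i$ contributes at least $v_{i_0}^2/(4d)$ to \eqref{eq:budget}. Hence
\[
|I_k|\le\frac{12\,d}{(1-\theta)^2v_{i_0}}\le2^{-k-1}\,\frac{Kd}{v_m}.
\]
Summing over $k$ gives $m+1\le Kd/v_m$.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume {\rm(A1)--(A3)} and $2\alpha L^T\le(L-1)H$. There are $c,C>0$, depending only on $\theta$ and $L$, such that for every $D\ge0$,
\[
J-\BSOS_D\le C\,L_\rho\,\alpha\,L^T\Big(1+\frac{cT}{dD}\Big)^{-D/2}.
\]
\end{theorem}

\begin{proof}
The hypothesis on $\alpha$ says that $AL^{T-1}\le H$. Choose an integer $m_0\ge1$ with $L^m\ge3m$ for all $m\ge m_0$, and let $C_1=\max\{4K,2m_0,1/\ln L\}$. We first show that, for $j\ge1$ and $1\le t\le T-1$,
\begin{equation}\label{eq:iterate}
R_t(j)\le AL^t\,(C_1dj/t)^{j/2}.
\end{equation}
Let $m=\lfloor t/(j+1)\rfloor$. If $m<m_0$, then $t<2jm_0$, and \eqref{eq:iterate} follows from \eqref{eq:error}. Otherwise put $s_i=t-(j-i)m$ and $P_i=AL^{s_i}(Kd/m)^{i/2}$ for $0\le i\le j$. The numbers $P_i$ are nondecreasing, and $P_0\ge AL^m\ge3mA$. By induction, Lemma \ref{lem:block} gives $R_{s_i}(i)\le P_i$. Since $m\ge t/(4j)$, the case $i=j$ proves \eqref{eq:iterate}.

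The case $D=0$ of the theorem follows from \eqref{eq:error}, so let $D\ge1$ and $y=t/(C_1d)$. If $y\ge2D$, use \eqref{eq:iterate} with $j=D$, together with $y/D\ge1+y/(3D)$. If $y<2D$, use $j=\lfloor y/2\rfloor$ (or \eqref{eq:error} if $j=0$) to get $R_t(D)\le AL^t2^{-j/2}\le\sqrt2\,AL^te^{-y/6}$. In both cases,
\[
R_t(D)\le\sqrt2\,A\,G(t),\qquad G(t)=L^t\Big(1+\frac t{3C_1dD}\Big)^{-D/2}.
\]
We have $G(0)=1$ and $(\ln G)'\ge\ln L-1/(6C_1)\ge\frac12\ln L$. Hence $1\le G(t)\le L^{-(T-t)/2}G(T)$. As $2\alpha\le A$, \eqref{eq:error} yields $J-\BSOS_D\le3AL_\rho G(T)/(\sqrt L-1)$.
\end{proof}

\subsection{Levels Linear in the Horizon}

We use the following case of Putinar's theorem \cite{Putinar}: a polynomial that is positive on the closed unit ball of $\R^d$ equals $\sigma_0+\sigma_1(1-|z|^2)$ for some sums of squares $\sigma_0,\sigma_1$.

\begin{theorem}\label{thm:linear}
Assume {\rm(A1)--(A3)}, and let $\gamma>\theta L$. There is an integer $D_1$, depending only on $d,\theta,L,\gamma$, such that if $D\ge D_1T$ and $3L\alpha\Gamma_T(\gamma)\le H$, then
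\[
J-\BSOS_D\le5LL_\rho\,\alpha\,T\,\Gamma_T(\gamma).
\]
\end{theorem}

\begin{proof}
Choose $\eta\in(0,1]$ with $L\eta+\theta L\sqrt{1+\eta}\le\gamma$. Take a finite continuous partition of unity $(\chi_k)$ on the unit ball, where $\chi_k$ is supported within $\eta/2$ of a point $a_k$ of the ball. Approximate $\sqrt{(1+\eta/2)\chi_k}$ uniformly by polynomials $p_k$. If the approximation is close enough, then $S=\sum_kp_k^2$ and $Q=\sum_kp_k^2\,|z-a_k|^2$ satisfy $1<S<1+\eta$ and $Q<\eta^2$ on the ball. Apply Putinar's theorem to $S-1$, $1+\eta-S$ and $\eta^2-Q$. Choose $D_1$ so that the resulting sums of squares, and all $p_k^2$, have degree at most $2(D_1-1)$.

Suppose that $R_t(j)\le R\le H$ with $R>0$. Substitute $z=e_t/R$, and let $E$ have level $j+D_1$. Lemma \ref{lem:dual}(ii), with $P=1-|z|^2$, gives
\[
ES\le1+\eta,\qquad EQ\le\eta^2,\qquad E|e_{t+1}|^2\le E[S|e_{t+1}|^2].
\]
Applying \eqref{eq:step} to the reweighted functional $E[p_k^2\,\cdot\,]$, with $a=Ra_k$, gives
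\[
\big(E[p_k^2|e_{t+1}|^2]\big)^{1/2}\le LR\big(E[p_k^2|z-a_k|^2]\big)^{1/2}+(\theta LR+2L\alpha)\big(Ep_k^2\big)^{1/2}.
\]
Taking Euclidean norms over $k$, we obtain
\[
\|e_{t+1}\|_E\le LR\eta+(\theta LR+2L\alpha)\sqrt{1+\eta}\le\gamma R+3L\alpha .
\]
Starting from $R_1(0)\le2L\alpha$, induction gives $R_t(D_1t)\le3L\alpha\Gamma_t(\gamma)$. The theorem follows from \eqref{eq:error}.
\end{proof}

\subsection{Comparing the Bounds: Summary}

\begin{theorem}\label{thm:summary}
Assume {\rm(A1)--(A3)} and $2\alpha L^T\le(L-1)H$.
\begin{itemize}
\item[\rm(i)] There are $c,C>0$, depending only on $d,D,\theta,L$, such that
\[
c\,L_\rho\,\delta\,L^TT^{-D/2}\le J-\BLD_D\le J-\BSOS_D\le C\,L_\rho\,\alpha\,L^TT^{-D/2}.
\]
\item[\rm(ii)] For every $\gamma\in(1,L)$ there is $c>0$, depending only on $\theta,L,\gamma$, such that $J-\BLD_D\ge cL_\rho\delta\gamma^T$ whenever $D\le cT$.
\end{itemize}
\end{theorem}

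\begin{proof}
Since $\delta\le\alpha\le A$, we have $\delta L^{T-1}\le H$. Part (i) combines Theorems \ref{thm:lower}(ii) and \ref{thm:upper}; the finitely many horizons $T<D$ are covered by Theorem \ref{thm:lower}(i). For (ii), put $x=D/T$. The last factor in Theorem \ref{thm:lower}(ii) is at least $\exp\big(-\frac T2\,x\ln(1+123\eps_0^{-2}/x)\big)$, and $x\ln(1+123\eps_0^{-2}/x)\to0$ as $x\to0$.
\end{proof}

Consider a contracting system in fixed dimension, with $\alpha L^T$ small enough and $\delta$ comparable to $\alpha$. By Theorem \ref{thm:linear} with $\gamma<1$, a level linear in $T$ achieves the error $O(\alpha T)$ of Proposition \ref{prop:exact}. By Theorem \ref{thm:summary}(ii), no sublinear level does.

\section{Bound-optimal Sequences of Actions: An Example}\label{sec:example}

For two stages, sequences that maximize the relaxed bounds are optimal once $\alpha$ is small enough \cite[Section 5.4]{FEBL12}. We now show that, at a fixed level, no threshold on $\alpha$ works for all horizons.

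Fix $L>1$, $L_\rho$ and $D$. Let $\X$ be the closed unit ball, $x_0=0$ and $\mathcal U=\{1,2\}$. Define
\[
f\equiv0,\qquad \rho(\cdot,1)\equiv0,\qquad \rho(\cdot,2)\equiv\beta_D/2,
\]
where $\beta_D$ is computed with $\theta=1/2$. Assumptions (A1)--(A3) hold with $H=1$, and it is optimal to play action $2$ at every stage. Take any finite sample in which the state $0$ is sampled for action $1$, and lies at distance $\varrho>0$ from the states sampled for action $2$. Let $n_0=\lceil2\log_L(2/\varrho)\rceil$.

\begin{proposition}
For every $T$, a sequence that maximizes $\BLD_D$ or $\BSOS_D$ plays action $2$ only during the last $2n_0$ stages. A sequence that maximizes $B^*$ has return within $L_\rho\alpha T$ of the optimum.
\end{proposition}

\begin{proof}
For the sequence $(1,\dots,1)$, the transition sampled at $0$ forces $\|\hx_t\|_E=0$ and $E\hr_t=0$ for every functional. Both relaxed bounds of this sequence therefore equal $0$.

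Now let a sequence play action $2$ for the first time at stage $s$, with $n=T-s>2n_0$. Then $\delta_s=\varrho$ and $J\le n\beta_D/2$. In Theorem \ref{thm:lower}(i), all terms with $i\ge n_0$ equal $1$. Thus $\BLD_D\le n\beta_D/2-(n-n_0)\beta_D<0$, and the sequence maximizes neither relaxed bound.

Finally, the rewards do not depend on the state, so \eqref{c1} gives $J-L_\rho\alpha T\le B^*\le J$ for every sequence.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

Under (A1)--(A3), and for dense samples with $\delta$ comparable to $\alpha$, the order $\alpha L^T$ guaranteed for the Lagrangian relaxation is attained on every system. In fixed dimension, a fixed level $D$ improves it by a factor of order exactly $T^{D/2}$. This limitation belongs to the relaxations studied here, not to all efficient algorithms: the shortest path bound avoids it when a good upper bound on $\alpha$ is available.

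Three questions remain open. Theorems \ref{thm:lower} and \ref{thm:upper} involve $d+D$ and $dD$ respectively, so they do not match when both parameters grow. We have not determined the exact power of $T$ when products of constraints are allowed. Finally, our results do not cover $L\le1$ or exactly known Lipschitz constants, which is the setting of the benchmark in \cite{FEBL12}.

\appendix
\section{Proof of Theorem \ref{thm:products}}\label{app:products}

We may assume $\delta>0$. Put $N=D+1$, $\eps=\eps_0/\sqrt T$ and $Q=6N/\eps\ge12N$. Define $\lambda$ and $h_t$ as in Section \ref{sec:perturb}, with $s=0$. Let $\xi$ take the values
\[
\xi_j=Q^{2j-4N-1},\qquad j=0,\dots,2N,
\]
with probabilities proportional to $Q^{-j^2}$. Thus $0<\xi\le1/Q$. For a fixed unit vector $n$, consider the random point of $\Omega$ given by
\[
\hx_t=x_t+h_t\xi n,\qquad \hr_t=r_t-\tfrac12L_\rho h_t\xi .
\]
We show that every generator $P$ of $\mathcal T_D$ satisfies $\E P\ge0$.

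\emph{The factors of $P$.} As a function of $\xi\in[0,1]$, a constraint $g$ of the form \eqref{eq:initial} satisfies $g(0)\ge(1-\theta^2)L^2|a|^2>0$ and
\[
|g(\xi)-g(0)|\le\big(2\theta(1-\theta)+(1-\theta)^2\big)L^2|a|^2\,\xi\le\xi\,g(0).
\]
On the support of $\xi$, a product of at most $N$ such constraints is therefore a positive multiple of a function $\chi$ with $\frac12\le\chi\le1$.

Every other constraint, divided by $L^2$ or $L_\rho^2$, is a quadratic $c_0+c_1\xi+c_2\xi^2$. With $a$ and $\kappa$ as in the proof of Lemma \ref{lem:perturb},
\[
c_0\ge(1-\theta^2)|a|^2,\qquad c_2\ge\nu\eps^2\kappa^2,\qquad |c_1|\le2(1+\theta)|a|\kappa .
\]
For the reward constraints this uses $c_2=\frac34\kappa^2$ and $\nu\eps^2\le\frac12$. It follows that
\begin{equation}\label{eq:class}
c_0,c_2\ge0,\qquad |c_1|\le(2/\eps)\sqrt{c_0c_2}.
\end{equation}
Nonnegative quadratics also satisfy \eqref{eq:class}, and a nonconstant square $p^2$ in one variable is a product of $\deg p$ of them. Up to a nonnegative constant, $P$ is thus $\chi$ times a product of $N$ quadratics satisfying \eqref{eq:class}, some possibly equal to $1$.

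\emph{The moments.} For $0\le k\le2N$, let
\[
m_k=\sum_j\chi(\xi_j)Q^{-j^2}\xi_j^k=\xi_0^k\,Q^{k^2}\sum_j\chi(\xi_j)Q^{-(j-k)^2}.
\]
The last sum lies in $[\frac12,2]$. Hence, whenever $l\ge1$ and $0\le k-l\le k+l\le2N$,
\begin{equation}\label{eq:moments}
m_k\le4Q^{-l^2}\sqrt{m_{k-l}\,m_{k+l}} .
\end{equation}

\emph{Positivity.} Expand the product of the $N$ quadratics, and replace $\xi^k$ by $m_k$. Call a term \emph{pure} if it uses no middle coefficient $c_1$. Pure terms are nonnegative; let $M$ be their sum.

Consider a term that uses $c_1$ exactly in a set $I$ of $l\ge1$ factors. Let $t_-$ and $t_+$ be the pure terms obtained by using instead $c_0$, respectively $c_2$, throughout $I$. By \eqref{eq:class} and \eqref{eq:moments}, the term has absolute value at most
\[
4\Big(\frac2{\eps Q}\Big)^l\sqrt{t_-t_+}\le2\,(3N)^{-l}(t_-+t_+).
\]
For fixed $I$, each pure term arises at most once as some $t_-$ or $t_+$. The terms that are not pure therefore have total absolute value at most
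\[
2M\Big(\big(1+\tfrac1{3N}\big)^N-1\Big)\le2M(e^{1/3}-1)\le M .
\]
This proves $\E P\ge0$.

As in Lemma \ref{lem:perturb}, we conclude that $J-B^\Pi_D\ge\frac12L_\rho h_{T-1}\E\xi$. Taking $\chi=1$ above gives $\E\xi=m_1/m_0\ge Q^{-4N}/2$. By \eqref{eq:lambda} and $\nu\eps^2T\le\frac12$, we have $h_{T-1}\ge e^{-1/2}(1-\theta)\delta L^{T-1}$. Since $e^{-1/2}/4>1/7$, the theorem follows. \qed

\end{document}
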